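\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Corollary}[theorem]{Corollary}

\newcommand{\Real}{\mathbb R}
\newcommand{\float}{\mathbb F}
\newcommand{\csr}{\mathrm{SR}}
\newcommand{\srh}{\mathrm{SR}_\varepsilon}
\newcommand{\ssrh}{\mathrm{signed}\text{-}\mathrm{SR}_\varepsilon}
\newcommand{\fl}{\mathrm{fl}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
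\newcommand{\bh}{\mathbf h}
\newcommand{\br}{\mathbf r}
\newcommand{\bsigma}{\boldsymbol\sigma}
\newcommand{\bxi}{\boldsymbol\xi}

\title{On the worst-case error of the gradient descent method with stochastic rounding in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic rounding lets the gradient descent method keep moving when its updates are smaller than the spacing of the floating-point numbers. The convergence rate of Xia, Massei, Hochstenbach, and Koren for smooth convex problems excludes this regime, and it depends on an unknown bound on the iterates. We remove both restrictions and determine the order of the worst-case error. Let $u$ be the unit roundoff, $L$ the Lipschitz constant of the gradient, $t\le 1/L$ the stepsize, and $D$ the size of the starting point and of a minimizer. For small $u$, exact gradients, and $T=Ltk$, the worst-case expected error of the $k$th iterate is of order
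\[
LD^2\Big(\frac1{1+T}+u^2\log(2+T)\Big)\,e^{\Theta(u^2T)} .
\]
The best accuracy that can be guaranteed is therefore of order $LD^2u^2\log(1/u)$, whatever the stepsize. The worst-case error later grows exponentially, unless the condition number is $O(u^{-2})$. Our upper bound also covers inexact gradients and biased rounding. Finally, we show that a rounding bias in the descent direction can degrade the guaranteed accuracy to first order in $u$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In low precision, an update of the gradient descent method (GD) is often too small to survive rounding to nearest. Stochastic rounding ($\csr$) retains such an update on average, which explains its use in the training of neural networks \cite{croci,gupta}. It also adds noise, and in floating-point arithmetic the size of this noise grows with the iterates.

Our starting point is the work of Xia, Massei, Hochstenbach, and Koren \cite{xia}. For a convex function $f$ with $L$-Lipschitz gradient and minimizer $\bx^*$, their main result \cite[Thm.~6]{xia} reads
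\begin{equation}\label{eq:old}
\E f(\bx^{(k)})-f(\bx^*)\le\frac{2L\chi^2}{4+(1-2a)\,Ltk},\qquad \chi=\max_{j\le k}\|\bx^{(j)}-\bx^*\|,
\end{equation}
where $a$ bounds the relative errors and may be replaced by $a^2$ for unbiased gradient errors. This statement assumes that no coordinate would stagnate under rounding to nearest in any step, and that the expected gradient norms stay above a threshold. No bound on $\chi$ is given. Moreover, the proof treats the last rounding of each step as leaving $\E f$ unchanged, whereas an inexact unbiased rounding increases the expectation of every strictly convex function. In the case of stagnation only monotonicity is obtained in \cite{xia}, both for $\csr$ and for the scheme $\ssrh$ introduced there, which is biased in a descent direction.

Other convergence results concern different settings. Li et al.\ \cite{li} and Li and De Sa \cite{lidesa} bound the error of an averaged or randomly chosen iterate; the latter paper includes floating-point formats for strongly convex objectives. Fixed-point arithmetic under the Polyak--{\L}ojasiewicz inequality is studied in \cite{xiapl}, and adaptive optimizers with floating-point quantization in \cite{tang}. The closest lower bounds that we know are the recent ones of Kim and Park \cite{kim}. For quadratics on a fixed-point grid, they show that an error of the order of the squared spacing per coordinate can persist for an exponentially long time. We are not aware of matching upper and lower bounds for the last iterate of GD with $\csr$ on smooth convex functions.

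In this paper we provide such bounds. The contributions are the following.
\begin{enumerate}
\item We bound the error of the last iterate for all $k$ and all $t\le1/L$, under the error model of \cite{xia}. Nothing is assumed about stagnation, gradient norms, or the size of the iterates.
\item We prove that the bound for $\csr$ is sharp up to constants, including its logarithmic and exponential factors. We also show that $u^{-2}$ is the order of the largest condition number for which the worst-case error stays bounded in $k$.
\item We prove that $\ssrh$ can stall far from the minimizer of a quadratic in three variables, at the error level given by our upper bound.
\end{enumerate}
Table~\ref{tab:summary} lists the results. The upper bounds hold at every precision admitted in \cite{xia}. The lower bounds require $u$ to be below an absolute constant, which we do not optimize.

\begin{table}[htb]
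\centering\footnotesize
\caption{Overview of the results.}\label{tab:summary}
\begin{tabular}{lll}\hline
\rule{0pt}{2.4ex}Result & Rounding of the iterate & Reference\\\hline
\rule{0pt}{2.4ex}Convergence rate & $\csr$, $\srh$, $\ssrh$ & Theorem~\ref{thm:upper}\\
Bound uniform in $k$ & $\csr$, $\srh$, $\ssrh$ & Corollary~\ref{cor:uniform}\\
Matching lower bound for all $k$ & $\csr$ & Theorem~\ref{thm:lower}, Corollary~\ref{cor:sharp}\\
Lower bound on the attainable accuracy & $\ssrh$ & Theorem~\ref{thm:signed}\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:rounding} describes the number system and the rounding schemes, and Section~\ref{sec:gd} the computed iteration. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} closes with the questions that remain open.

\section{Number system and rounding schemes}\label{sec:rounding}

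\subsection{Floating-point numbers}
Let $s\ge2$, $u=2^{-s}$, and
\[
\float=\{\pm m\,2^e:\ m\in\{0,\dots,2^s-1\},\ e\in\mathbb Z\}.
\]
The exponent is unbounded. Thus, as in the standard model used in \cite{xia}, we disregard underflow and overflow. We write $\lfloor z\rfloor$ and $\lceil z\rceil$ for the nearest elements of $\float$ below and above $z\in\Real$; both equal $z$ if $z\in\float$. The spacing in $[2^e,2^{e+1}]$ is $2u\,2^e$. In particular, distinct $x,y\in\float$ satisfy $|x-y|\ge u\max\{|x|,|y|\}$. It follows that
\begin{equation}\label{eq:spacing}
\lceil z\rceil-\lfloor z\rfloor\le2u\,|z|\quad(z\in\Real),\qquad
(x-y)^2\ge\tfrac12u\,|x^2-y^2|\quad(x,y\in\float).
\end{equation}

\subsection{Stochastic rounding with and without bias}
\begin{definition}\label{def:rounding}
For $z\notin\float$, $\csr(z)$ equals $\lceil z\rceil$ with probability $(z-\lfloor z\rfloor)/(\lceil z\rceil-\lfloor z\rfloor)$, and $\lfloor z\rfloor$ otherwise. For $0\le\varepsilon\le1$, an \emph{$\varepsilon$-rounding} is any choice between these two numbers whose probabilities, given everything computed before, differ from those of $\csr$ by at most $\varepsilon$. Elements of $\float$ are left unchanged.
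\end{definition}
The scheme $\srh$ of \cite{xia} adds $\varepsilon$ to the probability of rounding away from zero. The scheme $\ssrh$ adds $\varepsilon$ to the probability of rounding in the direction $-\sign(v)$, where $v$ is the corresponding entry of the computed gradient. In both cases the probability is capped at $1$, and both are $\varepsilon$-roundings. So is $\csr$ with $b$ random bits \cite{elarar}, with $\varepsilon=2^{-b}$.

The variance of $\csr$ is small when the update is small. This observation is also used in \cite{li,lidesa}.

\begin{Lemma}\label{lem:moments}
Let $x\in\float$, $d\in\Real$, and $z=x-d$. The error $r=\fl(z)-z$ of an $\varepsilon$-rounding satisfies $|\E r|\le2\varepsilon u\,|z|$ and $\E r^2\le2u\,|z|\,|d|+4\varepsilon u^2z^2$.
\end{Lemma}
\begin{proof}
Let $\Delta=\lceil z\rceil-\lfloor z\rfloor\le2u|z|$. For $\csr$ we have $\E r=0$ and $\E r^2=(z-\lfloor z\rfloor)(\lceil z\rceil-z)$. Both factors are at most $\Delta$. One of them is at most $|d|$, since $x\notin(\lfloor z\rfloor,\lceil z\rceil)$. Changing the probabilities by at most $\varepsilon$ changes the two moments by at most $\varepsilon\Delta$ and $\varepsilon\Delta^2$.
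\end{proof}

\section{Gradient descent with rounding errors}\label{sec:gd}

Following \cite{xia}, we start from $\bx^{(0)}\in\float^n$ and divide an iteration into the evaluation of the gradient, a product, and a subtraction:
\begin{equation}\label{eq:gd}
\widehat\bg^{(j)}=\nabla f(\bx^{(j)})+\bsigma^{(j)},\qquad
\bd^{(j)}=\fl(t\,\widehat\bg^{(j)}),\qquad
\bx^{(j+1)}=\fl(\bx^{(j)}-\bd^{(j)}).
\end{equation}
The gradient error satisfies $|\sigma_i^{(j)}|\le c_1u\,|\nabla f(\bx^{(j)})_i|+c_2u$. Each entry of the product is rounded to one of its two neighbors, by any rule. Each entry of the difference is rounded by an $\varepsilon$-rounding.

Write $\bd^{(j)}=t\,(\nabla f(\bx^{(j)})+\be^{(j)})$, and let $\E_j$ be the expectation given the computation up to $\bx^{(j)}$. In the Euclidean norm,
\begin{equation}\label{eq:errors}
\|\be^{(j)}\|\le\alpha\,\|\nabla f(\bx^{(j)})\|+\beta,\qquad
\|\E_j\be^{(j)}\|\le\alpha\,\|\nabla f(\bx^{(j)})\|+\beta_0,
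\end{equation}
where
\[
\alpha=2u+(1+2u)\,c_1u,\qquad \beta=(1+2u)\,c_2u\sqrt n .
\]
We may always take $\beta_0=\beta$. If $\E_j\bsigma^{(j)}=0$ and the product is rounded by $\csr$, we may take $\beta_0=0$. These two cases are the counterparts of parts (i) and (ii) of \cite[Thm.~6]{xia}. We measure the number of steps and the rounding bias by
\[
T=Ltk,\qquad \eta=\frac{\varepsilon u}{Lt}.
\]

\section{Convergence analysis for convex problems}\label{sec:upper}

The following conditions are in force in this section.

\begin{Assumption}\label{ass}
The function $f:\Real^n\to\Real$ is convex, has a minimizer $\bx^*$, and is $L$-smooth, i.e., $\nabla f$ is $L$-Lipschitz. Furthermore, $0<t\le1/L$, $\eta\le1$, and $\alpha\le a$ for a fixed $a\in(0,1)$.
\end{Assumption}

For $c_1=c_2=c$, the condition $u\le a/(c+4a+4)$ of \cite{xia} implies $\alpha\le a$. For $\csr$ we have $\eta=0$. We put
\[
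R=\|\bx^{(0)}-\bx^*\|,\quad N_j=\|\bx^{(j)}-\bx^*\|+\|\bx^*\|,\quad D=N_0,\quad A=\frac{1+a}{1-a},
\]
and $f^*=f(\bx^*)$. The letter $C$ denotes constants that depend only on $a$. Replacing $f$, $t$, $\beta$, $\beta_0$ by $(f-f^*)/L$, $Lt$, $\beta/L$, $\beta_0/L$ does not change the iterates. In the proofs we therefore take $L=1$ and $f^*=0$.

\subsection{Analysis of one step}
\begin{Lemma}\label{lem:step}
Let $L=1$ and $f^*=0$. Write $\bx=\bx^{(j)}$ and $\bx^+=\bx^{(j+1)}$, and let $\by$ be determined by the computation up to $\bx$. Then
\begin{align*}
\E_j\big[(A+t)f(\bx^+)&+\tfrac12\|\bx^+-\by\|^2\big]\le Af(\bx)+tf(\by)+\tfrac12\|\bx-\by\|^2\\
&+Ct\,\big[(u^2+\eta^2)N_j^2+\beta^2+\alpha^2\|\bx-\by\|^2+(\beta_0+\eta N_j)\|\bx-\by\|\big].
\end{align*}
\end{Lemma}
\begin{proof}
We drop the index $j$. Let $\bg=\nabla f(\bx)$, $\bz=\bx-\bd$, and $\Psi=(A+t)f+\frac12\|\cdot-\by\|^2$. Smoothness gives $f(\bz)\le f(\bx)-\bg^T\bd+\frac12\|\bd\|^2$, and convexity gives $f(\bx)\le f(\by)+\bg^T(\bx-\by)$. Since $\bd=t(\bg+\be)$ and $t\le1$, we obtain
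\begin{align*}
f(\bz)&\le f(\bx)-\tfrac t2\,(\|\bg\|^2-\|\be\|^2),\\
tf(\bz)+\tfrac12\|\bz-\by\|^2&\le tf(\by)+\tfrac12\|\bx-\by\|^2-t\,\be^T(\bx-\by)+t^2\be^T(\bg+\be).
\end{align*}
We add $A$ times the first inequality to the second. By \eqref{eq:errors} and $(1+\frac A2)a-\frac A2=-\frac{1-a}2$,
\begin{align*}
t\,\be^T(\bg+\be)-\tfrac A2(\|\bg\|^2-\|\be\|^2)
&\le(\|\bg\|+\|\be\|)\big((1+\tfrac A2)\|\be\|-\tfrac A2\|\bg\|\big)\\
&\le-\tfrac{1-a}2\|\bg\|^2+C\beta\,(\|\bg\|+\beta).
\end{align*}
Therefore,
\begin{equation}\label{eq:before}
\begin{split}
\E_j\Psi(\bz)\le{}&Af(\bx)+tf(\by)+\tfrac12\|\bx-\by\|^2\\
&+t\,\big[-\tfrac{1-a}2\|\bg\|^2+C\beta\,(\|\bg\|+\beta)+(\alpha\|\bg\|+\beta_0)\|\bx-\by\|\big].
\end{split}
\end{equation}

We now include the rounding error $\br=\bx^+-\bz$. We have $\|\bd\|\le t(2\|\bg\|+\beta)$ and $\|\bg\|,\|\bx\|\le N$. Hence $\|\bz\|\le Z:=3N+t\beta$ and $\|\nabla\Psi(\bz)\|\le\|\bx-\by\|+C(\|\bg\|+\beta)$. Given the computation up to $\bd$, Lemma~\ref{lem:moments} yields $\|\E\br\|\le2t\eta Z$ and $\E\|\br\|^2\le2uZ\|\bd\|+4t\eta uZ^2$. As $\Psi$ is $(A+2)$-smooth,
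\begin{equation}\label{eq:after}
\E_j[\Psi(\bx^+)-\Psi(\bz)]\le Ct\,\big[\eta Z\|\bx-\by\|+(u+\eta)Z(\|\bg\|+\beta)+\eta uZ^2\big].
\end{equation}
In the sum of \eqref{eq:before} and \eqref{eq:after}, the terms that contain $\|\bg\|$ form a concave quadratic in $\|\bg\|$. Its maximum is at most $Ct\,[\beta^2+\alpha^2\|\bx-\by\|^2+(u^2+\eta^2)Z^2]$. The claim follows by inserting $Z=3N+t\beta$, because $u,\eta\le1$ and $\eta t\le u\le\alpha$.
\end{proof}

\subsection{Error of the last iterate}
We apply Lemma~\ref{lem:step} with $\by$ equal to a convex combination of $\bx^*$ and the earlier iterates. This device is due to Zamani and Glineur \cite{zamani}; see also \cite{liu,shamir}.

\begin{Proposition}\label{prop:last}
Let $M=\max_{j\le k}\E N_j^2$, where $\bx^{(0)}$ may be random. Then
\[
\E f(\bx^{(k)})-f^*\le\frac{L\,\E R^2}{1+(1-a)T}
+C\Big(L\alpha^2M+\frac{\beta^2}L\Big)\log(1+T)+C\Big(L\eta^2M+\frac{\beta_0^2}L\Big)T .
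\]
\end{Proposition}
\begin{proof}
For $0\le j\le k$, let $T_j=t(k-j)$ and $w_j=1/(A+T_j)$. Define $\by^{(0)}=\bx^*$, $\by^{(j+1)}=(1-tw_j)\by^{(j)}+tw_j\bx^{(j+1)}$, and
\[
\Phi_j=w_j\big[Af(\bx^{(j)})+T_jf(\by^{(j)})+\tfrac12\|\bx^{(j)}-\by^{(j)}\|^2\big].
\]
The weights satisfy
\[
1-tw_j=\frac{w_j}{w_{j+1}},\qquad w_{j+1}(A+tw_jT_{j+1})=w_j(A+t),\qquad \frac{w_j}{(1-tw_j)^2}=w_{j+1}+tw_{j+1}^2 .
\]
By the convexity of $f$, these identities imply
\begin{align*}
\Phi_{j+1}&+\tfrac t2w_{j+1}^2\|\bx^{(j+1)}-\by^{(j+1)}\|^2\\
&\le w_j\big[(A+t)f(\bx^{(j+1)})+\tfrac12\|\bx^{(j+1)}-\by^{(j)}\|^2+T_{j+1}f(\by^{(j)})\big].
\end{align*}
Let $r_j^2=\E\|\bx^{(j)}-\by^{(j)}\|^2$. Minkowski's inequality gives $r_j^2\le4M$. By Lemma~\ref{lem:step}, $u\le\alpha$, and Young's inequality,
\begin{align*}
\E\Phi_{j+1}+\tfrac t2w_{j+1}^2r_{j+1}^2-\E\Phi_j
&\le Ctw_j\big[(\alpha^2+\eta^2)M+\beta^2+(\beta_0+\eta\sqrt M)\,r_j\big]\\
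&\le\tfrac{at}2w_j^2r_j^2+Ctw_j(\alpha^2M+\beta^2)+Ct(\eta^2M+\beta_0^2).
\end{align*}
We sum over $0\le j<k$. For $j\ge1$, the term $\frac{at}2w_j^2r_j^2$ is absorbed by the left-hand side. Moreover, $\sum_{j<k}tw_j\le\log(1+T)$ and $\Phi_k\ge f(\bx^{(k)})$. Finally, $f(\bx^{(0)})\le R^2/2$, so that $\E\Phi_0+\frac{at}2w_0^2r_0^2$ is at most $\E R^2$ times
\[
\frac{A+1}{2(A+T)}+\frac a{(A+T)^2}\le\frac1{1+a+(1-a)T}+\frac a{(1+a+(1-a)T)^2}\le\frac1{1+(1-a)T}.\qedhere
\]
\end{proof}

The quantity $M$ plays the role of $\chi^2$ in \eqref{eq:old}. We can bound it in terms of the data.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, let $D_k=D+\beta_0tk$. For every $k\ge0$, the iteration \eqref{eq:gd} satisfies
\begin{equation}\label{eq:main}
\begin{split}
\E f(\bx^{(k)})-f^*\le{}&\frac{LR^2}{1+(1-a)T}+C\beta_0^2\,tk\\
&+Ce^{C(\alpha^2+\eta)T}\Big[\Big(L\alpha^2D_k^2+\frac{\beta^2}L\Big)\log(1+T)+L\eta^2D_k^2\,T\Big].
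\end{split}
\end{equation}
\end{theorem}
\begin{proof}
Let $k\ge1$, $\lambda=\alpha^2+\eta$, and $P_j=\E[Af(\bx^{(j)})+\frac12\|\bx^{(j)}-\bx^*\|^2]$. Then $P_0\le CD^2$ and $\E N_j^2\le4(P_j+D^2)$. Lemma~\ref{lem:step} with $\by=\bx^*$ gives
\begin{equation}\label{eq:rec}
P_{j+1}+t\,\E f(\bx^{(j+1)})\le P_j+Ct\,\big[\lambda(P_j+D^2)+\beta^2+\beta_0(P_j+D^2)^{1/2}\big].
\end{equation}
We bound $C\beta_0(P_j+D^2)^{1/2}$ by $(P_j+D^2)/T+C^2\beta_0^2T$ and iterate. This shows that
\[
M\le Ce^{C\lambda T}(D_k^2+\beta^2T).
\]
We insert this into Proposition~\ref{prop:last}. The terms produced by $\beta^2T$ are covered by \eqref{eq:main} after an increase of $C$, because $\alpha^2T\le e^{\lambda T}$ and, as $\eta\le1$, also $\eta^2T^2\le Ce^{\lambda T}\log(1+T)$.
\end{proof}

Compared with \eqref{eq:old}, the leading term contains $R$ instead of $\chi$, and its constant is smaller for large $T$. For $\csr$ with unbiased gradient errors we have $\eta=\beta_0=0$. The only other term is then $O\big((L\alpha^2D^2+\beta^2/L)\log(1+T)\big)$ as long as $T\le\alpha^{-2}$. Its coefficient is of second order in $u$ and does not grow as $t\to0$, although for small $t$ every update is below the spacing. The same order is obtained with $s+\lceil\log_2(1/(Lt))\rceil$ random bits in the subtraction, since then $\eta\le u^2$.

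A small amount of strong convexity removes the exponential factor.

\begin{Corollary}\label{cor:uniform}
There is a constant $C_0=C_0(a)$ with the following property. If $c_2=0$ and $f$ is $\mu$-strongly convex with $\mu\ge C_0(\alpha^2+\eta)L$, then for all $k\ge0$,
\[
\E f(\bx^{(k)})-f^*\le CLD^2\Big(\frac1{1+T}+\alpha^2\log\frac2\alpha+\eta\Big).
\]
\end{Corollary}
\begin{proof}
Here $\beta=\beta_0=0$, and strong convexity gives $\E f(\bx^{(j)})\ge\mu P_j/(A+1)$. Let $C_0=2(A+1)C$, with $C$ from \eqref{eq:rec}. Then
$(1+2Ct\lambda)P_{j+1}\le P_j+Ct\lambda(P_j+D^2)$, so $P_j\le\max\{P_0,D^2\}$ for all $j$. Thus $\sup_j\E N_j^2\le CD^2$. The claim follows by applying Proposition~\ref{prop:last} to the last $\min\{k,\lceil1/(\lambda t)\rceil\}$ steps.
\end{proof}

\section{Worst-case study}\label{sec:lower}

In this section the gradients are exact, the product in \eqref{eq:gd} is rounded by $\csr$, and all roundings use independent random numbers. The letters $c$, $C$, and $u_0$ denote positive absolute constants. In counts of steps and blocks, $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ denote rounding to integers, as in the last proof. We construct the examples for $L=1$. Replacing $f$ by $4^ef(2^{-e}\,\cdot)$ and $\bx^{(0)}$ by $2^e\bx^{(0)}$ multiplies all iterates by $2^e$, so any prescribed size $D$ can be met within a factor of two.

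\subsection{On unbiased rounding: steering the iterates}
Our goal is a convex function on which the iterates follow a prescribed mean path, even an ascending one. We use the interpolation theorem of Taylor, Hendrickx, and Glineur \cite[Thm.~4]{taylor}. For $0\le\mu<1$, a finite set of triples (point, gradient, value) is attained by a $1$-smooth, $\mu$-strongly convex function if and only if any two triples $(\bx,\bg,\phi)$ and $(\bx',\bg',\phi')$ satisfy
\begin{equation}\label{eq:interp}
\phi-\phi'-(\bg')^T(\bx-\bx')\ge\frac{\|\bg-\bg'\|^2+\mu\|\bx-\bx'\|^2-2\mu(\bg-\bg')^T(\bx-\bx')}{2(1-\mu)}.
\end{equation}

Let $I$ be a finite set of \emph{types} with positive rational weights $\pi_i$. On $\Real^I$ we use the inner product $\langle p,p'\rangle=\sum_i\pi_ip_ip_i'$ and its norm $|\cdot|$. Suppose that we are given vectors $v^{(0)},\dots,v^{(k)}\in\Real^I$ and random variables $X_i^{(0)}$ with finitely many values in $\float$. Put $m_i^{(0)}=\E X_i^{(0)}$, $m^{(j+1)}=m^{(j)}-tv^{(j)}$, and
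\begin{equation}\label{eq:chain}
X_i^{(j+1)}=\csr\big(X_i^{(j)}-\csr(t\,G_i^{(j)})\big),\qquad G_i^{(j)}=v_i^{(j)}+\tfrac12\big(X_i^{(j)}-m_i^{(j)}\big).
\end{equation}
Then $\E X_i^{(j)}=m_i^{(j)}$. We represent the minimizer by an additional index $*$, with $X^{(*)}=m^{(*)}=v^{(*)}=0$.

For random variables $X$ and $Y$, let $\dist(X,Y)^2$ be the minimum of $\Var(X-Y)$ over all couplings. Thus $\dist$ is the quadratic Wasserstein distance between the centered laws, and it satisfies the triangle inequality. Set
\[
W(j,l)=\sum_i\pi_i\dist\big(X_i^{(j)},X_i^{(l)}\big)^2 .
\]

\begin{Lemma}\label{lem:realize}
Let $0\le\mu\le\frac14$. Suppose that for all distinct $j,l\in\{*,0,\dots,k\}$,
\begin{equation}\label{eq:condition}
\langle v^{(l)}-v^{(j)},m^{(j)}\rangle+|v^{(j)}-v^{(l)}|^2+2\mu\,|m^{(j)}-m^{(l)}|^2<\tfrac1{12}W(j,l),
\end{equation}
and that
\[
\Gamma:=\frac{\langle v^{(k)},m^{(k)}\rangle+\frac14W(*,k)}{\sum_i\pi_i\E\,[(X_i^{(0)})^2]}>0 .
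\]
Then there are a dimension $n$, a $1$-smooth, $\mu$-strongly convex function $f$ on $\Real^n$ with minimum $f(0)=0$, and a nonzero $\bx^{(0)}\in\float^n$, such that GD with $\csr$ satisfies $\E f(\bx^{(k)})\ge\frac12\Gamma\,\|\bx^{(0)}\|^2$.
\end{Lemma}
\begin{proof}
Take $Q$ such that all $Q\pi_i$ are integers, and let $\Real^n$ have $Q\pi_i$ coordinates of type $i$. For $p\in\Real^I$, let $\bar p\in\Real^n$ have the entry $p_i$ in every coordinate of type $i$. Define
\[
\phi_j(\bx)=(\bar v^{(j)})^T\bx+\tfrac14\|\bx-\bar m^{(j)}\|^2 .
\]
For $\kappa>0$, let $\mathcal A_j$ be the finite set of vectors whose entries of type $i$, for every $i$, lie in the support of $X_i^{(j)}$ and have empirical frequencies within $\kappa$ of its law. In particular, $\mathcal A_*=\{0\}$. We claim that, for small $\kappa$ and all $Q$, the triples $(\bx,\nabla\phi_j(\bx),\phi_j(\bx))$ with $j\in\{*,0,\dots,k\}$ and $\bx\in\mathcal A_j$ satisfy \eqref{eq:interp}.

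Two triples with the same index do so because $\phi_j$ is $1$-smooth and $\mu$-strongly convex. Now let $\bx\in\mathcal A_j$ and $\bx'\in\mathcal A_l$ with $j\ne l$, and put $\bxi=(\bx-\bar m^{(j)})-(\bx'-\bar m^{(l)})$. We write $o(Q)$ for $Q$ times a quantity that tends to zero with $\kappa$, uniformly in $Q$, $\bx$, and $\bx'$. For fixed $p$, the inner products of $\bar p$ with $\bx-\bar m^{(j)}$ and with $\bx'-\bar m^{(l)}$ are $o(Q)$. The left-hand side of \eqref{eq:interp} is therefore
\[
Q\,\langle v^{(j)}-v^{(l)},m^{(j)}\rangle+\tfrac14\|\bxi\|^2+o(Q).
\]
On the right-hand side, $\|\bxi\|^2$ has the coefficient $1/(8(1-\mu))$. That side is at most
\[
Q\,\big(|v^{(j)}-v^{(l)}|^2+2\mu\,|m^{(j)}-m^{(l)}|^2\big)+\tfrac16\|\bxi\|^2+o(Q).
\]
The pairs of entries of $\bx$ and $\bx'$ of type $i$ define an empirical measure on a fixed finite set. Every limit point of such measures as $\kappa\to0$ is a coupling of $X_i^{(j)}$ and $X_i^{(l)}$. By compactness, $\|\bxi\|^2\ge Q\,W(j,l)-o(Q)$. The claim now follows from \eqref{eq:condition}.

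Let $f$ interpolate these triples. The index $*$ gives $f(0)=0$ and $\nabla f(0)=0$, so $f\ge0$. Run an independent chain \eqref{eq:chain} of the appropriate type in every coordinate. By the law of large numbers, for large $Q$ the resulting vectors lie in $\mathcal A_0,\dots,\mathcal A_k$ with probability at least $\frac34$. Fix a starting vector $\bx^{(0)}\in\mathcal A_0$ for which this remains true conditionally. Since $\nabla f=\nabla\phi_j$ on $\mathcal A_j$, GD on $f$ with the same random numbers coincides with the chains on this event. There, $f(\bx^{(k)})$ equals $Q$ times the numerator of $\Gamma$, and $\|\bx^{(0)}\|^2$ equals $Q$ times its denominator, both up to $o(Q)$. This proves the lemma if $\kappa$ is small enough.
\end{proof}

\subsection{On unbiased rounding: a matching lower bound}
We first construct types for which $W$ is large. Their means perform a slow geometric random walk. Because $\float$ is discrete away from zero, a small shift of the mean forces a change in the shape of the law.

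Let $q=4\lceil1/t\rceil$ and $\tau=tq\in[4,8]$. An \emph{offset} $o\in\{0,\dots,q-1\}$ divides the times into \emph{blocks}: we write $j+o=q(b+\theta)$ with an integer $b$, the block of $j$, and $0\le\theta<1$. Fix $0<\delta\le\frac18$. A type of the first kind is a pair $(o,\omega)$, where $\omega=(\omega_0,\dots,\omega_{k+1})$ is a sequence of signs $\pm1$. These types have equal weights with sum $1$. For the type $(o,\omega)$ we set
\begin{equation}\label{eq:walk}
p_b=\prod_{b'<b}(1+\delta u\,\omega_{b'}),\qquad m^{(j)}=p_b\,(1+\theta\delta u\,\omega_b),\qquad v^{(j)}=-\delta u\,\omega_b\,p_b/\tau,
\end{equation}
which is consistent with $m^{(j+1)}=m^{(j)}-tv^{(j)}$. We let $X^{(0)}$ take the values $1\pm2u$ and have mean $m^{(0)}$, so that $3u^2\le\Var X^{(0)}\le4u^2$. Put
\[
S_j=(1+\delta^2u^2)^{j/q},\qquad \rho(j,l)=\min\{1,|j-l|/q\}.
\]
The average of $p_b^2$ over $\omega$ is $(1+\delta^2u^2)^b$, which lies in $[S_j/2,2S_j]$ if $b$ is the block of $j$. The number $\rho(j,l)$ is the fraction of offsets that put $j$ and $l$ in different blocks. We regard $*$ as preceding all times and as forming a block of its own, so that $\rho(*,l)=\rho(l,*)=1$.

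\begin{Lemma}\label{lem:separate}
If $u\le\delta/4000$ and $j<l$, the types of the first kind contribute at least $\frac1{128}\,\delta u^2S_l\,\rho(j,l)$ to $W(j,l)$.
\end{Lemma}
\begin{proof}
We first bound the variances. Fix a type, and write $m_j=m^{(j)}$ and $V_j=\Var X^{(j)}$. Then $V_{j+1}=(1-t/2)^2V_j+Y_j$, where $Y_j$ is the sum of the second moments of the two rounding errors in \eqref{eq:chain}. The first is at most $u^2t^2\E G^2$. For the second we use Lemma~\ref{lem:moments}, with $|d|\le2t|G|$ and $|z|\le|X|+2|G|$. Together,
\[
Y_j\le ut\,(4\E|GX|+9\E G^2).
\]
Suppose that $V_j\le100u^2m_j^2$, as holds for $j=0$. Since $|v^{(j)}|\le um_j/2$, we have $\E G^2\le36u^2m_j^2$, and hence $Y_j\le25tu^2m_j^2$. As $(1-t/2)^2\le1-3t/4$, it follows that
\[
V_{j+1}\le100u^2m_j^2\,(1-t/2)\le100u^2m_{j+1}^2 .
\]
The bound thus holds for all $j$, and $|V_{j+1}-V_j|\le100tu^2m_j^2$. In particular, during $hq$ steps within the block $b$ the variance changes by at most $1600hu^2p_b^2$.

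Next, let $0\le h\le2$ and $p=p_b$. Consider $\float$-valued variables $X$ and $X'$ whose means $m,m'\ge(1-\delta u)p$ differ by $h\delta up$, and whose variances differ by at most $1600hu^2p^2$. By \eqref{eq:spacing}, every coupling satisfies $\Var(X-X')\ge\frac u2\,|\E X^2-\E X'^2|-(m-m')^2$. Therefore,
\begin{equation}\label{eq:two}
\dist(X,X')^2\ge hu^2p^2\big(\delta(1-\delta u)-800u-2\delta^2\big)\ge\tfrac12\,\delta hu^2p^2 .
\end{equation}
We distinguish three cases.

\textbf{Case I}: $j\ne*$ and $l-j\le q/2$. At least half of the offsets put $j$ and $l$ in one block. For these, \eqref{eq:two} applies to $X^{(j)}$ and $X^{(l)}$ with $h=\rho(j,l)$. Averaging gives the lower bound $\frac18\delta u^2S_l\,\rho(j,l)$.

\textbf{Case II}: $j\ne*$ and $l-j>q/2$, or $j=*$ and $l>q/2$. For a quarter of the offsets, the time $l$ has $\frac14\le\theta<\frac12$. Its block $b$ then begins at a positive time after $j$. Pair the types that have such an offset and differ only in $\omega_b$. Their chains $X$ and $\widetilde X$ have the same law at time $j$, and also at the beginning of the block $b$. Thus \eqref{eq:two} applies to $X^{(l)}$ and $\widetilde X^{(l)}$ with $h=2\theta\ge\frac12$. By the triangle inequality,
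\[
\dist(X^{(j)},X^{(l)})^2+\dist(\widetilde X^{(j)},\widetilde X^{(l)})^2\ge\tfrac12\dist(X^{(l)},\widetilde X^{(l)})^2\ge\tfrac18\,\delta u^2p_b^2 .
\]
Averaging gives the lower bound $\frac14\cdot\frac1{16}\delta u^2\cdot\frac12S_l$.

\textbf{Case III}: $j=*$ and $l\le q/2$. Every type has $\dist(0,X^{(l)})^2=V_l\ge(1-t/2)^qV_0\ge2^{-\tau}V_0\ge3u^2/256$. This suffices because $\delta S_l\le1$.
\end{proof}

The bound of Lemma~\ref{lem:separate} is linear in $\delta$, whereas the left-hand side of \eqref{eq:condition} will be quadratic in $\delta$. This leaves room for further coordinates, whose means imitate the subgradient method on a nonsmooth function. For these we adapt the example of Harvey, Liaw, Plan, and Randhawa \cite{harvey}.

\begin{theorem}\label{thm:lower}
There are $c,u_0>0$ such that the following holds for all $u\le u_0$, $L,D>0$, $0<t\le1/L$, and $k\ge0$. There are a dimension $n$, an $L$-smooth, $cLu^2$-strongly convex function $f$ on $\Real^n$ with minimizer $0$, and $\bx^{(0)}\in\float^n$ with $\|\bx^{(0)}\|\le D$, such that GD with $\csr$ satisfies
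\[
\E f(\bx^{(k)})-f^*\ge c\,LD^2u^2\log(2+T)\,e^{cu^2T}.
\]
\end{theorem}
\begin{proof}
Let $\mu=\delta^2u^2$. Until $\delta$ is fixed, the constants $C$ do not depend on it. For distinct $j$ and $l$, in either order, write $S=S_{\max\{j,l\}}$ and $\rho=\rho(j,l)$.

\textbf{Types of the first kind.} Fix an offset. By \eqref{eq:walk}, the average of $v^{(l)}m^{(j)}$ over $\omega$ is zero if the block $b$ of $l$ comes after that of $j$. Otherwise, its modulus is at most the average of $\delta^2u^2p_b^2/\tau$; this also holds for $l=j$. Consequently, the averages of $(v^{(l)}-v^{(j)})m^{(j)}$, of $(v^{(j)}-v^{(l)})^2$, and of $\mu(m^{(j)}-m^{(l)})^2$ are at most $C\delta^2u^2S$. If $j$ and $l$ are in one block, the first two vanish and the third is at most $C\mu S\rho^2$. Since only a fraction $\rho$ of the offsets separates $j$ and $l$, these types contribute at most $C\delta^2u^2S\rho$ to the left-hand side of \eqref{eq:condition}.

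\textbf{Types of the second kind.} Let $K=\min\{\lfloor k/q\rfloor,u^{-2}\}$ and $\gamma=\delta u\sqrt{S_k}$. For each offset we add $K$ types of weight $1/q$, with $X^{(0)}=0$; if $K=0$, nothing is added. Renumber the blocks by consecutive integers $\nu$ so that the time $k$ is in the block $\nu=K$. The time $0$ is then in a block with $\nu\le0$. Define $\bh_\nu\in\Real^K$ by $\bh_\nu=0$ for $\nu\le0$ and, for $1\le\nu\le K$, by
\[
(\bh_\nu)_i=\frac1{2(K-i)}\quad(i<\nu),\qquad(\bh_\nu)_\nu=-1,\qquad(\bh_\nu)_i=0\quad(i>\nu).
\]
If $j$ is in the block $\nu$ at position $\theta$, we set on these $K$ types
\[
v^{(j)}=\gamma\,\bh_\nu/\tau,\qquad m^{(j)}=\gamma\,\by^{(j)},\qquad \by^{(j)}=-\sum_{\nu'<\nu}\bh_{\nu'}-\theta\,\bh_\nu .
\]
For $\nu\le0$ we have $\by^{(j)}=0$. For $\nu\ge1$,
\[
y_i^{(j)}=1-\frac{\nu-1-i+\theta}{2(K-i)}\in[\tfrac12,1]\quad(i<\nu),\qquad y_\nu^{(j)}=\theta,\qquad y_i^{(j)}=0\quad(i>\nu).
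\]
Since $(\bh_{\nu'})_i\le(\bh_\nu)_i$ for all $i<\nu$ and all $\nu'$, we find
\[
(\bh_{\nu'}-\bh_\nu)^T\by^{(j)}\le\tfrac32,\qquad\|\bh_\nu\|^2\le2,\qquad\|\by^{(j)}\|^2\le K,\qquad\bh_K^T\by^{(k)}\ge\tfrac14\log K-1 .
\]
Note that $\mu K\le1$. An offset that separates $j$ and $l$ thus contributes at most $C\gamma^2/q$ to the left-hand side of \eqref{eq:condition}, and any other offset at most $C\mu\gamma^2\rho^2/q$. All these contributions vanish unless $\max\{j,l\}>k-Kq$. In that case $S_k\le(1+\delta^2u^2)^KS\le2S$. Hence these types also contribute at most $C\delta^2u^2S\rho$.

\textbf{Conclusion.} By Lemma~\ref{lem:separate}, $W(j,l)\ge\delta u^2S\rho/128$. The numerator of $\Gamma$ is at least
\[
u^2S_k\Big(\frac\delta{512}-C\delta^2+\frac{\delta^2}{32}\log\max\{K,1\}\Big),
\]
and its denominator is at most $2$. We fix a sufficiently small absolute constant $\delta$ and put $u_0=\delta/4000$. Then \eqref{eq:condition} holds, and
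\[
\Gamma\ge c\,u^2\log\big(2+\min\{T,u^{-2}\}\big)\,e^{\delta^2u^2T/16}.
\]
Since $\log(2+T)\le\log(2+\min\{T,u^{-2}\})+\log(1+u^2T)$, we may replace the minimum by $T$ if we halve the exponent and decrease $c$. Lemma~\ref{lem:realize} and rescaling complete the proof.
\end{proof}

Let $\mathcal E_k$ be the supremum of $\E f(\bx^{(k)})-f^*$ for GD with $\csr$, over all dimensions, all $L$-smooth convex $f$, and all $\bx^{(0)}\in\float^n$ such that $\|\bx^{(0)}-\bx^*\|+\|\bx^*\|\le D$ for a minimizer $\bx^*$.

\begin{Corollary}\label{cor:sharp}
Let $u\le u_0$, $0<t\le1/L$, and $B_k=LD^2\big((1+T)^{-1}+u^2\log(2+T)\big)$. Then
\[
c\,B_k\,e^{cu^2T}\le\mathcal E_k\le C\,B_k\,e^{Cu^2T}\qquad\text{for all }k\ge0 .
\]
In particular, $\inf_k\mathcal E_k$ is of order $LD^2u^2\log(1/u)$.
\end{Corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\alpha=2u$, $a=\frac12$, and $\beta=\beta_0=\eta=0$. For $f(x)=Lx^2/(4(1+T))$ and $x^{(0)}\in\float\cap(D/2,D]$, unbiasedness gives $\E x^{(k)}\ge x^{(0)}/2$. Hence $\mathcal E_k\ge cLD^2/(1+T)$ by Jensen's inequality. Together with Theorem~\ref{thm:lower}, this gives the lower bound for $u^2T\le1$. For $u^2T>1$ we have $(1+T)^{-1}\le u^2$, and Theorem~\ref{thm:lower} alone suffices. For the infimum, choose $T\in[u^{-2},u^{-2}+1]$ in the upper bound, and distinguish $T\le1/u$ from $T>1/u$ in the lower bound.
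\end{proof}

The function in Theorem~\ref{thm:lower} and its dimension depend on $k$, $t$, and $u$. Its minimizer is exactly representable, and its condition number is at most $1/(cu^2)$ for every $k$. In contrast, Corollary~\ref{cor:uniform} bounds the error uniformly in $k$ for condition numbers up to $1/(4C_0u^2)$. The hypothesis of that corollary is thus sharp for $\csr$, up to a constant.

\subsection{On biased rounding: loss of accuracy}
For $\ssrh$, the bias of every single rounding points in a descent direction. Nevertheless, its accumulated effect can keep the iterates away from the minimizer.

\begin{theorem}\label{thm:signed}
There are $c,u_0>0$ such that the following holds for all $u\le u_0$, $L,D>0$, $0<t\le1/L$, and $0<\varepsilon\le cLt$. There are an $L$-smooth, strongly convex quadratic $f$ on $\Real^3$ and $\bx^{(0)}\in\float^3$ with $\|\bx^{(0)}-\bx^*\|+\|\bx^*\|\le D$, such that GD with $\ssrh$ in the subtraction satisfies
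\[
\E f(\bx^{(k)})-f^*\ge c\,\eta\,LD^2\qquad\text{for all }k\ge0 .
\]
\end{theorem}
\begin{proof}
Let $L=1$, $\bx^{(0)}=(2,2,2)$, and
\[
f(\bx)=\frac1{24}\sum_{i<l}(x_i-x_l)^2+\frac\eta2(x_3-1)^2+\frac\eta{32}\big((x_1-2)^2+(x_2-2)^2\big).
\]
This function is $1$-smooth. We have $f^*\le f(1,1,1)=\eta/16$, which also gives $\|\bx^*\|\le C$. It suffices to show that $\E x_3^{(k)}\ge\frac32$, since then $\E f(\bx^{(k)})\ge\eta/8$.

Let $\Delta=2u$ be the spacing in $[1,2]$, so that $t\eta/\Delta=\varepsilon/2$. Put $U(\bx)=(\max_ix_i-\min_ix_i)/\Delta$, and consider the states $\bx\in\float^3\cap[1,2]^3$ with $U\le2$. At such a state, the entry $g_i$ of the gradient differs from $\frac1{12}\sum_l(x_i-x_l)$ by at most $\eta$, so $|g_i|\le\Delta/3+\eta$. Also, $g_i\ge0$ if $x_i=2$, and $g_i\le0$ if $x_i=1$. For small $c$, the step is therefore as follows. Independently, each coordinate with $g_i\ne0$ moves by $-\Delta\sign(g_i)$ with probability $t|g_i|/\Delta+\varepsilon\le\frac12$, and all other coordinates stay. The new state is in $[1,2]^3$. We study the increment $\zeta$ of
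\[
H(\bx)=(6-x_1-x_2-x_3)/\Delta+U(\bx)/20 .
\]

\textbf{Case I}: $U=0$. The new value of $U$ is at most $2$, and at most the number of coordinates that move. Each coordinate moves with probability at most $\frac32\varepsilon$. If $\bx\ne\bx^{(0)}$, then $x_1$ and $x_2$ each move up with probability at least $\varepsilon$. In that case,
\[
\E\zeta\le-2\varepsilon+\tfrac32\varepsilon+\tfrac9{40}\varepsilon\le-\tfrac14\varepsilon,\qquad\E\zeta^2\le C\varepsilon .
\]

\textbf{Case II}: $U\ge1$. Every largest coordinate has $g_i\ge\Delta/24$, and every smallest one has $g_i\le-\Delta/24$. Hence $U$ cannot increase. One of the two extreme values is attained by a single coordinate. With probability at least $t/96$ only this coordinate moves, and $U$ drops by one. Since $\sum_ig_i\le\eta$, we get for small $c$
\[
\E\zeta\le\tfrac12\varepsilon+3\varepsilon-t/1920\le-t/4000,\qquad\E\zeta^2\le Ct .
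\]

Thus the iterates never leave the states considered, and $|\zeta|\le4$. We finish with an exponential drift argument in the manner of Hajek \cite{hajek}. As $e^y\le1+y+y^2$ for $|y|\le1$, there are absolute constants $\vartheta,c'>0$ such that $\E e^{\vartheta\zeta}\le1-c'\varepsilon$ at every state except $\bx^{(0)}$. At $\bx^{(0)}$ we have $H=0$ and $\E e^{\vartheta\zeta}\le1+C\varepsilon$. Therefore,
\[
\E e^{\vartheta H(\bx^{(k+1)})}\le(1-c'\varepsilon)\,\E e^{\vartheta H(\bx^{(k)})}+C\varepsilon .
\]
This gives $\E H(\bx^{(k)})\le C$ for all $k$. Hence $\E x_3^{(k)}\ge2-C\Delta\ge\frac32$ for small $u_0$.
\end{proof}

Suppose that $Lt\,u\log(1/u)\le\varepsilon\le cLt$. Theorem~\ref{thm:upper} with $T\in[1/\eta,1/\eta+1]$ gives an error of at most $C\eta LD^2$. In this range, the best accuracy that $\ssrh$ guarantees is therefore exactly of order $\eta LD^2=\varepsilon uD^2/t$. For fixed $\varepsilon$ and $t$ this is of first order in $u$, compared with $u^2\log(1/u)$ for $\csr$. This is a statement about the worst case, and it is compatible with the speedups observed in \cite{xia} on particular problems.

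\section{Conclusion}\label{sec:conclusion}

We have bounded the error of the last iterate of GD in floating-point arithmetic without conditions on its trajectory. For $\csr$ with exact gradients and small $u$, the bound is sharp for every stepsize $t\le1/L$ and every number of steps, up to a constant factor and a constant in the exponent. The worst-case error decreases as in exact arithmetic until it reaches the order $LD^2u^2\log(1/u)$, and it grows exponentially once $Ltk$ exceeds the order $u^{-2}$. Strong convexity of order $Lu^2$ is what is needed to prevent this growth. A bias in the descent direction can make the guaranteed accuracy worse.

Some questions remain. We have not shown that the dependence on the gradient errors is sharp, and our lower bound for $\ssrh$ does not cover $\varepsilon\gg Lt$. Since the examples for $\csr$ are high-dimensional, a better bound may hold in fixed dimension.

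\end{document}
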